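# Dead-zone Kalman filter training of one logistic node can blow up

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The stability proof of Rubio and Yu for dead-zone Kalman filter training assumes that the error made by linearizing the hidden layer stays bounded. In this paper we show that this assumption cannot be removed. For a network with one logistic hidden node, no bias, at least seven inputs and target zero, a suitably chosen summable input drives the weights and the output error to infinity. This holds for every initial covariance, every measurement variance $r>0$, every process covariance $qk^{-\alpha}I$ with $q>0$ and $0\le\alpha\le1$, and every dead-zone threshold below half the magnitude of the initial output weight. For $\alpha=0$ the growth is exponential. Its exponent is at most $\gamma\sqrt{q/r}$, where $\gamma=\max|a\sigma'(a)|\approx0.2239$, and the constant $\gamma$ is attained in the limit of many inputs and small $q/r$.**

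## I. Introduction

The extended Kalman filter is a standard alternative to backpropagation for training neural networks [9], [13]. [11] added a dead zone to it and gave a Lyapunov analysis of the simultaneous training of hidden and output layers. That analysis assumes a fixed bound on an uncertainty which includes the Taylor remainder of the network. The remainder depends on the weights, so this is an assumption about the trajectory of the algorithm. One would like to replace it by an assumption about the plant.

Other positive results also need restrictions. [14] and [7] proved local convergence of the extended Kalman filter. [2] studied a repeated finite data set with bounded iterates. [1] assumed a bounded covariance, and [16] assumed in addition a small initial error. [15] used a dead zone with node-wise filters, an adaptive measurement variance and a bounded network output. [3] obtained global bounds for linear and logistic regression with independent data.

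On the negative side, [8] showed that the filter may give biased or divergent estimates of the parameters of a linear system, and [7] discusses an example of non-convergence. [6] built a forecast model on which an ensemble Kalman filter blows up although the true state is bounded. [12] gave a linear Kalman filter whose error diverges under a vanishing disturbance. We know of no earlier blow-up example for dead-zone training of a hidden layer, and of no sharp growth rate for it.

In this paper both are obtained for one logistic node without bias. With at least seven inputs and target zero, blow-up can be forced whenever the initial output weight exceeds twice the dead-zone threshold in magnitude. The factor two is optimal. The input is chosen adversarially and tends to zero, and its bound depends on the tuning and the initial weights. We also bound the growth rate for any number of nodes. For one node the two bounds meet as the number of inputs grows, provided that the process covariance decays or its ratio to the measurement variance tends to zero.

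## II. Training of both layers with the dead-zone Kalman filter

The recurrent network of [11] is
$$\widehat x(k+1)=A\widehat x(k)+V_{1,k}\sigma[W_{1,k}x(k)]+V_{2,k}\phi[W_{2,k}x(k)]u(k),$$
with $A$ stable and diagonal. We take $\phi=0$ and consider one subsystem $i$, whose weights are trained by its own filter. Its nonlinear part is
$$F(\theta,x)=\sum_{j=1}^m v^{(j)}\sigma\big(w^{(j)\top}x\big),\qquad x\in\mathbb R^n,\qquad \sigma(a)=\frac1{1+e^{-a}}, \tag{1}$$
where $\theta=(v,w)$ collects the output and hidden weights. The input is $x_k=x(k)$ and the target is $y_k=x_i(k+1)-A_{ii}x_i(k)$. We assume only $|y_k|\le\bar y$. Define
$$h(a)=a\sigma'(a),\qquad \gamma=\max_a|h(a)|.$$
The function $h$ is odd, and $h(a_*)=\gamma$ at $a_*\approx1.543$.

As in the usual extended Kalman filter, and in (17) and (18) of [11], let
$$e_k=F(\theta_k,x_k)-y_k,\qquad B_k=\nabla_\theta F(\theta_k,x_k),\qquad R_k=r+B_k^\top P_kB_k .$$
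Step $k$ is called an *update* if $|e_k|\ge\Delta$. In that case
$$\theta_{k+1}=\theta_k-\frac{P_kB_ke_k}{R_k},\qquad P_{k+1}=P_k-\frac{P_kB_kB_k^\top P_k}{R_k}+qk^{-\alpha}I. \tag{2}$$
Otherwise $\theta_{k+1}=\theta_k$, and the covariance is either frozen or still follows (2). Both theorems below hold for both conventions. Throughout, $P_1>0$, $q,r>0$, $\Delta\ge0$ and $0\le\alpha\le1$.

*Remark 1:* In [11], $\Delta=\sqrt3\,\overline\zeta_i$. The simulation there has $\alpha=0$, and Remark 4 there has $\alpha=1$. As in that remark, we omit the second test $P_kB_kB_k^\top P_k/R_k\ge qk^{-\alpha}I$. Its left side has rank at most one, so with this test the weights would never move.

Put
$$\epsilon_k=\sqrt{qk^{-\alpha}/r},\qquad \Gamma_N=\sum_{k=1}^N\epsilon_k .$$
The sequence $\epsilon_k$ is nonincreasing, and $\epsilon_k\ge\epsilon_1/\sqrt k$. Dividing $P_k$, $q$ and $r$ by $r$ does not change the weights. In the proofs we therefore take $r=1$, so that the last term of (2) is $\epsilon_k^2I$.

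## III. Instability analysis

Let $m=1$ until Theorem 2, and write
$$P=\begin{pmatrix}p&c^\top\\ c&H\end{pmatrix},$$
where $p$ is the variance assigned to $v$. Suppose that $v\ne0$, and that $a\in\mathbb R$ and $\beta\in\mathbb R^n$ satisfy
$$\beta^\top w=v\,h(a). \tag{3}$$
Then the input $x=\beta/(v\sigma'(a))$ gives
$$w^\top x=a,\qquad B=(\sigma(a),\beta),\qquad e=v\sigma(a)-y. \tag{4}$$
So we may use $(a,\beta)$ as the control, subject to (3). We will shape the cross-covariance $c$ so that the gain of $v$ has the wrong sign on average. This is first done in a limiting recursion in which $v$ does not move.

A *pattern* is a sequence $(a_j,b_j)\in\mathbb R\times\mathbb R^2$, $1\le j\le L$, with $a_1=0$ and $a_j\neq0$ for $j\ge2$, which has the following property. Put $\sigma_j=\sigma(a_j)$, start from $\omega_1=\chi_1=0\in\mathbb R^2$ and $S_1=I$, and define
$$\begin{gathered}\rho_j=1+b_j^\top S_jb_j,\qquad \tau_j=\sigma_j+b_j^\top\chi_j,\\ \omega_{j+1}=\omega_j-\frac{S_jb_j\sigma_j}{\rho_j},\qquad \chi_{j+1}=\chi_j-\frac{S_jb_j\tau_j}{\rho_j},\qquad S_{j+1}=S_j-\frac{S_jb_jb_j^\top S_j}{\rho_j}.\end{gathered} \tag{5}$$
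Then we require
$$b_j^\top\omega_j=h(a_j),\qquad 1\le j\le L. \tag{6}$$
The two numbers
$$G=-\sum_{j=1}^L\frac{\sigma_j\tau_j}{\rho_j},\qquad D=\sum_{j=1}^L\frac{\tau_j^2}{\rho_j}>0$$
will measure the growth of $\log|v|$ and the loss of $p$.

*Lemma 1:* (a) There is a pattern with $G>0$ and all $a_j\ge0$.

(b) For every $0<\kappa'<\gamma$ there is a pattern with $G>\kappa'\sqrt{LD}$.

*Proof:* Let $X$ be a random variable with two nonzero values, and put
$$\kappa^2=\min_\xi\mathbb E\,[h(X)-\xi\sigma(X)]^2 .$$
Suppose that $0<\kappa^2<\mathbb E\sigma(X)^2$. For $0<\kappa'<\kappa$ we construct a pattern with $G>\kappa'\sqrt{LD}$ whose $a_j$, $j\ge2$, are arbitrarily close to values of $X$.

Define the functions $d=h-\sigma$ and $g=K\sigma-d$. As $K\to\infty$,
$$\kappa_K^2:=\min_\xi\mathbb E\,[d(X)-\xi g(X)]^2\to\kappa^2 .$$
Fix $K>0$ so that $\kappa'^2<\kappa_K^2<\mathbb E\sigma(X)^2$ and $\mathbb Eg(X)^2>0$.

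We build an infinite sequence satisfying (6) in which the first coordinate of $b_j$ is $g_j=g(a_j)$. Take $a_1=0$ and $b_1=(g(0),1)$. Then the second coordinate $\omega_2^{(2)}$ is nonzero. If $\omega_j^{(2)}\ne0$, then (6) determines the second coordinate of $b_j$ for every choice of $a_j$. The resulting $\omega_{j+1}^{(2)}$ is a real-analytic function of $a_j$ which tends to $\omega_j^{(2)}$ as $a_j\to-\infty$. Its zeros are therefore isolated, and we can avoid them by arbitrarily small changes of $a_j$. So we can choose a bounded sequence $a_j$ near the values of $X$ whose empirical distribution converges to the law of $X$.

By (6), the data $d_j=d(a_j)$ satisfy $d_j-b_j^\top\omega_j=-\sigma_j$. Hence $\omega_j$ is the recursive least squares estimate for these data, with innovations $-\sigma_j$. Likewise $-\chi_j$ is the estimate for the data $\sigma_j$, with innovations $\tau_j$.

Let $\mathcal B$ have rows $b_1^\top,\dots,b_L^\top$, and give $\mathbb R^L$ the inner product $\langle s,s'\rangle=s^\top(I+\mathcal B\mathcal B^\top)^{-1}s'$. We use the standard identities [5]
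$$\langle s,s'\rangle=\sum_{j=1}^L\frac{\tilde s_j\tilde s_j'}{\rho_j},\qquad \|s\|^2=\min_\omega\big(|\omega|^2+|s-\mathcal B\omega|^2\big),$$
where $\tilde s,\tilde s'$ are the innovations of $s,s'$. Regarding $\sigma,d,g$ as vectors in $\mathbb R^L$, we get
$$G=\langle\sigma,d\rangle,\qquad D=\|\sigma\|^2,\qquad J_L:=\|d\|^2=\sum_{j=1}^L\frac{\sigma_j^2}{\rho_j}.$$
The choice $\omega=(1,0)$ shows that $\|g\|\le1$. Since $d=K\sigma-g$,
$$\frac G{\sqrt D}\ge\|K\sigma\|-1\ge\sqrt{J_L}-2 .$$
It remains to prove that
$$\limsup_{L\to\infty}J_L/L\ge\kappa_K^2. \tag{7}$$

The least squares cost before step $j$ is
$$|\omega|^2+\sum_{i<j}(d_i-b_i^\top\omega)^2=J_{j-1}+(\omega-\omega_j)^\top S_j^{-1}(\omega-\omega_j).$$
On the line $\omega=(\xi,0)$ its minimum is $j(\kappa_K^2+o(1))$, and the minimizers $\xi_j$ are bounded. Put $z_j=\omega_j-(\xi_j,0)\ne0$ and $U_j=z_j^\top S_j^{-1}z_j$. Then
$$J_{j-1}+U_j=j(\kappa_K^2+o(1)).$$
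By minimality, $z_j$ and $(1,0)$ are orthogonal for the form $S_j^{-1}$. Expanding $S_j$ in this basis gives
$$\rho_j=1+\frac{g_j^2}{1+\sum_{i<j}g_i^2}+\frac{(h(a_j)-g_j\xi_j)^2}{U_j}.$$
If (7) failed, then $U_j\to\infty$, so $\rho_j\to1$ and $J_L/L\to\mathbb E\sigma(X)^2>\kappa_K^2$. This is a contradiction.

For (a), let $X$ be uniform on $\{1,2\}$. The ratio $h(a)/\sigma(a)=a/(1+e^a)$ takes two different values in $(0,1)$ there, so $0<\kappa^2<\mathbb E\sigma(X)^2$.

For (b), let $X=\pm a_*$ with probabilities $\sigma(\mp a_*)$. Then $\mathbb E[h(X)\sigma(X)]=0$, so $\kappa=\gamma$. Also $\mathbb E\sigma(X)^2=\sigma'(a_*)>\gamma^2$, because $a^2\sigma'(a)=(a/2)^2/\cosh^2(a/2)<1$. ■

Next we make the true filter follow a pattern. Two directions of the hidden weights carry the pattern, and a third direction imitates a larger measurement variance.

*Lemma 2:* Fix a pattern with $G>0$ and a number $\eta\in(0,1)$. Put $\underline\sigma=\min_j\sigma_j$ and $D'=(1+\eta)D$. There are $C_1\ge1$ and an integer $T\ge2C_1$, depending only on the pattern and $\eta$, with the following property.

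Let $n\ge7$. Suppose that the $T$ steps before time $k$ were updates whose vectors $\beta$ span a space of dimension at most $n-4$. Suppose also that $v_k\ne0$ and
$$p_k\ge T\epsilon_k^2,\quad 0<t\le\min(1/T,p_k),\quad |v_k|\ge T\bar y,\quad (1-C_1t)\underline\sigma|v_k|\ge\Delta+\bar y. \tag{8}$$
Then the next $L$ inputs can be chosen, each from the earlier data, so that these steps are updates with $w^\top x=a_1,\dots,a_L$, and
$$|v_{k+L}|\ge e^{(1-\eta)Gt}|v_k|,\qquad p_{k+L}\ge(1-D't)p_k+L\epsilon_{k+L}^2. \tag{9}$$
During these steps $|v|\ge(1-C_1t)|v_k|$ and $\beta^\top H\beta\le C_1p_k/t$.

*Proof:* Let $\varphi$ be a unit vector orthogonal to the last $T$ vectors $\beta$, and put $\hat\varphi=(0,\varphi)$. For every vector $z$,
$$z^\top\Big(P-\frac{PBB^\top P}{R}\Big)z=\min_\xi\big[(z-\xi B)^\top P(z-\xi B)+\xi^2\big].$$
Hence, if $P\ge\lambda\hat\varphi\hat\varphi^\top$ and $B\perp\hat\varphi$, an update at time $l$ gives $P^+\ge(\lambda+\epsilon_l^2)\hat\varphi\hat\varphi^\top$. Therefore $\varphi^\top H_k\varphi\ge T\epsilon_k^2$.

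Put $\tilde r=p_k/t\ge1$. The space orthogonal to those $\beta$, to $w_k$ and to $c_k$ has dimension at least two. Choose $\Phi\in\mathbb R^{n\times2}$ with columns in this space and $\Phi^\top H_k\Phi=\tilde rI$. Then $\epsilon_l^2\Phi^\top\Phi/\tilde r\le I/T$ for $l\ge k$. We follow the variables
$$\omega=\Phi^\top w/v,\qquad \chi=\Phi^\top c/p,\qquad S=\Phi^\top H\Phi/\tilde r,\qquad s=p/\tilde r=t\,p/p_k .$$

At time $l=k+j-1$ use $a=a_j$ and $\beta=\Phi b+\psi$. Here $b=b_1$ for $j=1$, and $b=b_jh(a_j)/(b_j^\top\omega)$ for $j\ge2$. The vector $\psi$ is orthogonal to the current $w$, $c$ and both columns of $H\Phi$, and it is scaled so that $\psi^\top H\psi=\tilde r-1$. Then (3) holds. Put
$$\tau=\sigma_j+b^\top\chi,\qquad z=Sb+s\sigma_j\chi,\qquad \bar\sigma=\sigma_j-y_l/v,$$
$$\rho=1+b^\top Sb+s\sigma_j(\sigma_j+2b^\top\chi).$$
Direct multiplication gives $R=\tilde r\rho$, $e=v\bar\sigma$, $(PB)_v=p\tau$ and $\Phi^\top(PB)_w=\tilde rz$. So an update has the exact form
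$$\begin{gathered}v^+=v\Big(1-\frac{s\tau\bar\sigma}\rho\Big),\qquad p^+=p\Big(1-\frac{s\tau^2}\rho\Big)+\epsilon_l^2,\\ \omega^+=\frac v{v^+}\Big(\omega-\frac{z\bar\sigma}\rho\Big),\qquad \chi^+=\frac p{p^+}\Big(\chi-\frac{z\tau}\rho\Big),\qquad S^+=S-\frac{zz^\top}\rho+\frac{\epsilon_l^2\Phi^\top\Phi}{\tilde r}.\end{gathered} \tag{10}$$

Iterate (10) for $L$ steps. The variables $(v/v_k,p/p_k,\omega,\chi,S)$ start at $(1,1,0,0,I)$. They are rational functions, determined by the pattern, of the parameters
$$t,\qquad \epsilon_l^2/p_k,\qquad y_l/v_k,\qquad \epsilon_l^2\Phi^\top\Phi/\tilde r\qquad(k\le l<k+L).$$
Each parameter has norm at most $1/T$. When all parameters are zero, (10) reduces to (5) with $b=b_j$. No denominator vanishes there, because $\rho_j\ge1$ and $b_j^\top\omega_j=h(a_j)\ne0$ for $j\ge2$.

By continuity, for large $T$ the recursion is well defined, $b$ and $S$ are bounded, and $|v/v_k-1|\le C_1t$. Moreover,
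$$\log\frac{v_{k+L}}{v_k}=t\,(G+o(1)),\qquad p_{k+L}=p_k-p_kt\,(D+o(1))+\sum_{l=k}^{k+L-1}\epsilon_l^2,$$
where $o(1)\to0$ as $T\to\infty$, uniformly in the parameters. This gives (9). Also $\beta^\top H\beta=\tilde r\,b^\top Sb+\tilde r-1\le C_1\tilde r$ for a suitable $C_1$.

Finally, (8) gives $|e_l|\ge\underline\sigma|v_l|-\bar y\ge\Delta$. By induction every step is an update, so the algorithm does follow (10). ■

*Theorem 1:* There are absolute constants $c_0,C_0>0$ such that the following holds. Let $m=1$ and $n\ge7$, let $q,r,\alpha,\Delta,P_1$ be as in Section II, let $w_1$ be arbitrary, and suppose that
$$|v_1|>2\Delta+C_0\bar y .$$

(a) The inputs can be chosen, each from the earlier data, so that for every target sequence with $|y_k|\le\bar y$ every step is an update, $\sum_k|x_k|<\infty$, and, as $N\to\infty$,
$$\log\min(|v_N|,|e_N|)\ge c_0\sum_{k=1}^N\min(\epsilon_k,1)-O(1).$$

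(b) For every $\delta>0$ there are $n_0$ and $\bar\epsilon>0$, depending only on $\delta$, such that for $n\ge n_0$ the right side can be replaced by
$$(\gamma-\delta)\sum_{k=1}^N\min(\epsilon_k,\bar\epsilon)-O(1).$$

*Proof:* Fix a pattern and $\eta$ as in Lemma 2. We describe a *run*, which may begin at any time. It has parameters
$$0<\iota\le\min(1/2,\epsilon_1^2),\qquad 0<\bar t\le\min\big(1/T,1/(TD')\big),$$
and its initial output weight $v_*\ne0$ must satisfy
$$(1-\iota)|v_*|\ge T\bar y,\qquad (1-\iota)(1-C_1\bar t)\underline\sigma|v_*|\ge\Delta+\bar y. \tag{11}$$

First we define *idle steps*. Fix a three-dimensional subspace $\mathcal F\subset\mathbb R^n$. An idle step at time $k$ uses $a=0$ and a vector $\beta\in\mathcal F$ orthogonal to $w$ and $c$, with $\beta^\top H\beta=(1+p)^2k^2/\iota$. If $|v|\ge2(\Delta+\bar y)$, this step is an update, and
$$|v^+-v|=\frac{p|e|}{2R}\le\frac{\iota|v|}{2k^2},\qquad p^+=p-\frac{p^2}{4R}+\epsilon_k^2\ge p+\frac{\epsilon_k^2}2 .$$
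Thus all idle steps together multiply $|v|$ by at least $1-\iota$, and none decreases $p$.

The run begins with $2T$ idle steps. It then applies Lemma 2 at times $k_i=k_0+iL'$, $i\ge0$. If $n\ge T+4$, we take $L'=L$. Otherwise we insert $T$ idle steps after each application and take $L'=L+T$. In both cases the span condition of the lemma holds. At time $k_i$ we use
$$t_i=\min(t_i^*,p_{k_i}),\qquad t_i^*=\min(\bar t,\lambda\epsilon_{k_{i+1}}),\qquad \lambda=\sqrt{L/D'} .$$
By (9),
$$p_{k_{i+1}}\ge(1-D't_i^*)p_{k_i}+L\epsilon_{k_{i+1}}^2. \tag{12}$$
The first idle steps give $p_{k_0}\ge T\epsilon_{k_0}^2$, and (12) preserves this inequality because $TD'\bar t\le1$. An application of the lemma does not decrease $|v|$, so $|v|\ge(1-\iota)|v_*|$ before every application and every idle step. By (11) and $\underline\sigma\le1/2$, all hypotheses remain valid and the run continues forever.

Now we estimate the growth. Put $f_i=t_i^*-t_i=\max(t_i^*-p_{k_i},0)$. Since $t_{i+1}^*\le t_i^*$ and $L\epsilon_{k_{i+1}}^2\ge D'(t_i^*)^2$, inequality (12) gives
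$$f_{i+1}\le(1-D't_i^*)f_i .$$
The numbers $t_i^*\sqrt{i+1}$ are bounded away from zero, so $\sum_if_i<\infty$. Put $\bar\epsilon=\bar t/\lambda$. From Lemma 2 and the monotonicity of $\epsilon_k$,
$$\log|v_N|\ge(1-\eta)G\sum_{i:\,k_{i+1}\le N}t_i^*-O(1)\ge\frac L{L'}\,\frac{1-\eta}{\sqrt{1+\eta}}\,\frac G{\sqrt{LD}}\sum_{k=1}^N\min(\epsilon_k,\bar\epsilon)-O(1). \tag{13}$$
The same bound holds for $\log|e_N|$ when $N$ is large, because $|e_N|\ge\underline\sigma|v_N|-\bar y$.

We have $p_k=O(k)$, so $\beta^\top H\beta$ grows at most polynomially in $k$. After an update $H_k\ge\epsilon_k^2I$, so $|\beta|$ also grows at most polynomially. Only finitely many values of $a$ are used, and $\log|v_k|$ grows at least like $\sqrt k$. Hence the inputs $x=\beta/(v\sigma'(a))$ are summable.

Finally we combine two runs. The first uses the pattern of Lemma 1(a), for which $\underline\sigma=1/2$, and $\eta=1/2$. Let $C_0=T+2$ for this pattern. The assumption on $v_1$ gives (11) for small enough $\iota$ and $\bar t$, and then $|v_k|\to\infty$.

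The second run uses a pattern of Lemma 1(b), with the largest allowed $\bar t$. We switch to it as soon as $|v_k|$ is large enough for (11). Its constants $L$, $T$ and $\bar\epsilon$ depend only on the pattern and $\eta$. One fixed choice in (13) proves (a). For (b), take $\kappa'$ close to $\gamma$, $\eta$ small and $n_0=\max(T+4,7)$, so that $L'=L$. ■

The next theorem shows that the constant $\gamma$ cannot be increased. Its proof starts from the classical least squares Lyapunov function [4], which is also used in [11].

*Theorem 2:* For all $m$ and $n$, all initial conditions, all inputs and all bounded targets,
$$\liminf_{N\to\infty}\frac{\log(1+|\theta_N|)}{\Gamma_N}\le m\gamma .$$
If $\alpha=0$, the same holds with $\limsup$.

*Proof:* By (1),
$$\zeta_k:=B_k^\top\theta_k-e_k=y_k+\sum_{j=1}^mv_k^{(j)}h\big(w_k^{(j)\top}x_k\big).$$
Define the nondecreasing sequence
$$M_k=1+|v_1|+\frac{\bar y+\Delta}\gamma+\sum_{l<k}|v_{l+1}-v_l| .$$
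Then $|\zeta_k|+\Delta\le\gamma\sqrt m\,M_k$. At an update put $\nu_k=|e_k|/\sqrt{R_k}$ and $\mu_k=|(P_kB_k)_v|/\sqrt{R_k}$, and otherwise put $\nu_k=\mu_k=0$. Thus $|v_{k+1}-v_k|=\mu_k\nu_k$.

Let $V_k=\theta_k^\top P_k^{-1}\theta_k$. In all cases $P_{k+1}^{-1}\le P_k^{-1}+B_kB_k^\top$. At an update, substitution of (2) gives
$$\theta_{k+1}^\top(P_k^{-1}+B_kB_k^\top)\theta_{k+1}=V_k+\zeta_k^2-\nu_k^2 .$$
In the dead zone, $V_{k+1}\le V_k+(\zeta_k+e_k)^2$ with $|e_k|<\Delta$. So at every step
$$V_{k+1}+\nu_k^2\le V_k+m\gamma^2M_k^2. \tag{14}$$

Put $Q_N=\sum_{k\le N}\epsilon_k^2$, which tends to infinity. Multiplying (14) by the nonincreasing weights $\epsilon_k^2/M_k^2$ and summing gives
$$\sum_{k\le N}\epsilon_k^2\nu_k^2/M_k^2\le m\gamma^2Q_N+O(1).$$
The trace of the output block of $P_k$ stays positive, so (2) gives
$$\sum_{k\le N}\mu_k^2\le\operatorname{tr}P_1+mQ_N .$$
Let $\ell_k=\log(M_{k+1}/M_k)\le\mu_k\nu_k/M_k$. By the Cauchy–Schwarz inequality,
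$$\sum_{k\le N}\epsilon_k\ell_k\le m\gamma Q_N+O(1). \tag{15}$$

For $\alpha=0$ this says that $\log M_N\le m\gamma\Gamma_N+O(1)$. For general $\alpha$, suppose that $\liminf\log M_N/\Gamma_N>\gamma'>m\gamma$. Then the partial sums of $\ell_k-\gamma'\epsilon_k$ are bounded below. By summation by parts, so are those of $\epsilon_k(\ell_k-\gamma'\epsilon_k)$. This contradicts (15).

Finally, (14) gives $|\theta_N|^2\le\|P_N\|V_N=O(N^2M_N^2)$, and $\log N=o(\Gamma_N)$. ■

*Remark 2:* Let $m=1$, $y_k\equiv0$ and $|v_1|>2\Delta$. Let $\Lambda_n$ be the supremum, over summable inputs, of the lower limit in Theorem 2. The two theorems give $0<\Lambda_n\le\gamma$ for $n\ge7$.

If $0<\alpha\le1$, then $\Lambda_n\to\gamma$ as $n\to\infty$, for all $q$ and $r$. In particular, for the schedule $q/k$ of [11], the largest lower limit of $N^{-1/2}\log(1+|\theta_N|)$ tends to $2\gamma\sqrt{q/r}$. If $\alpha=0$, then $\Lambda_n\to\gamma$ as $n\to\infty$ and $q/r\to0$.

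*Remark 3:* If $m$ nodes have equal initial weights and $P_1$ is a multiple of $I$, the nodes stay equal. Each follows the one-node algorithm with $r/m$, $\Delta/m$ and $y_k/m$. So blow-up occurs at every width, and the worst-case constant in the limits of Remark 2 lies between $\sqrt m\,\gamma$ and $m\gamma$.

## IV. Examples

Consider the stable linear plant
$$x^0(k+1)=0.1\,x^0(k),\qquad x'(k+1)=u(k)\in\mathbb R^7,\qquad x^0(1)=0,$$
and identify its first state with $A_{00}=0.1$. The target is $y_k\equiv0$, which the network represents exactly with $v=0$. The weight that multiplies $x^0$ has zero gradient, so the remaining weights follow (2) with $n=7$.

We use the tuning of the simulation in [11]: $P_1=100I$, $q=0.1$, $r=1.2$, $\alpha=0$ and $\Delta=0.1\sqrt3$. For every $w_1$ and every $|v_1|>0.35$, Theorem 1 gives an initial state $x'(1)$ and a summable open-loop input $u$ for which $|e_k|$ grows exponentially. The plant state tends to zero. The network state satisfies $\widehat x^0(k+1)=0.1\,\widehat x^0(k)+e_k$, so it is unbounded. There is no noise and no modelling error in this subsystem, so the failure comes from the linearization alone.

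The factor two in Theorem 1 is optimal. If $y_k\equiv0$, $w_1=0$ and $|v_1|<2\Delta$, then $e_k=v_1/2$ for every input, and no update ever occurs.

A prescribed input bound does not restore global stability. For $y_k\equiv0$ and $s\ge1$, the substitution $(\theta,x)\to(s\theta,x/s)$ leaves $B_k$ and $P_k$ unchanged along the diverging trajectory and multiplies $e_k$ by $s$. So larger initial weights allow arbitrarily small inputs.

Now we compare with two other algorithms. Dead-zone backpropagation with learning rate $0<\eta\le1/m$ satisfies, at each update,
$$|v_{k+1}|^2\le|v_k|^2-\eta|e_k|\,(|e_k|-2\bar y).$$
If $\Delta>2\bar y$, it makes finitely many updates for every input and all initial weights.

Next let $y_k\equiv0$ and $\Delta>0$, and train the output layer by a separate Kalman filter whose covariance is frozen in the dead zone. For this filter $\zeta_k=0$, whatever the hidden weights do. The identity before (14) then shows that the sum of $\Delta^2/R_k$ over the updates is finite. At the $i$th update $R_k=O(i)$, so again there are finitely many updates. The blow-up is therefore caused by training both layers with one joint filter.

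## V. Conclusions

The bounded-remainder assumption of [11] cannot be replaced by stability of the plant, bounded inputs, absence of noise and exact representability of the trained subsystem. With one logistic node and seven inputs, no fixed dead zone makes algorithm (2) globally stable. The worst-case growth constant is $\max|a\sigma'(a)|$ in the limits of Remark 2.

The inputs are adversarial, and we have not computed $c_0$, $C_0$ or $n_0$. The construction does not cover odd activations such as $\tanh$, trained biases, fewer than seven inputs, or wide networks with unequal initial nodes.
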